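# The Approximation Threshold of Bayesian Active Learning for Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Is it harder to gather information efficiently when several decisions may be acceptable? In Decision Region Determination (DRD), tests are run until all remaining hypotheses lie in one of several overlapping decision regions. Earlier approximation ratios for this problem grow with the overlap or the size of the regions. We remove both dependencies. For $n$ hypotheses and every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm whose expected cost is at most $(1+\varepsilon)\ln n$ times the optimum, for arbitrary regions, priors, test costs and outcome sets. The ratio $(1-\varepsilon)\ln n$ is NP-hard, so this determines the approximation threshold. The result is new even for the classical Optimal Decision Tree problem, where the best general ratio was $8(1+\ln n)$. A simpler algorithm, which solves one small linear program per region at each step, achieves $5\ln n+19$.

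## 1 Introduction

In Bayesian active learning, one pays for tests in order to learn about an unknown hypothesis drawn from a known prior. The hypothesis itself is often of secondary interest. A physician needs a treatment that works, and a robot needs a motion that reaches its target. Javdani et al. (2014) modeled this by associating with each decision the *region* of hypotheses under which it succeeds. Their *Decision Region Determination* (DRD) problem asks for a policy of minimum expected cost that confines the surviving hypotheses to one region.

Two special cases have disjoint regions. In the *Optimal Decision Tree* (ODT) problem the regions are singletons, and in *Equivalence Class Determination* (ECD) they form an arbitrary partition. Both admit $O(\log n)$ approximations (Gupta et al., 2017; Cicalese et al., 2017). For ODT with general priors and costs, the best ratio we know of is $8(1+\ln n)$, due to Zhuo and Nagarajan (2025). For uniform priors, Adler and Heeringa (2012) obtain leading constant 1 with binary tests, and Szyfelbein (2026) obtains $7.3\log_2 n$ together with a worst-case guarantee.

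The guarantees for overlapping regions are much weaker. The main theorem of Javdani et al. (2014) gives their Hyperedge Cutting algorithm the ratio $k\ln(1/p_{\min})+1$. Here $k\ge2$ measures overlap and $p_{\min}\le 1/n$ is the smallest prior probability, so this ratio is at least $2\ln n+1$. The running time is exponential in $k$. (The analysis invokes a theorem of Golovin and Krause (2011) whose proof was found to be flawed by Nan and Saligrama (2017). Al-Thani et al. (2024) recover such bounds up to a factor of 4.)

Chen et al. (2015) removed the exponential running time, but their ratio still multiplies $\log(1/p_{\min})$ by an overlap parameter. The best previous ratio we know of is $O(\log n+\min\{d,\Delta\log d\})$, due to Navidi et al. (2020). Here $d$ is the largest size of a region and $\Delta$ is the largest number of regions containing one hypothesis. This bound can be linear in $n$.

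Our algorithms do not combine the regions into a single objective. They shrink the set of hypotheses for as long as that is cheap. Once it is no longer cheap, test outcomes have become predictable, and a linear program can select one region that is likely to be certified. The logarithmic price of certification is then paid essentially once, however many regions there are.

Our contributions are as follows.

1. We give the *Split-or-Certify* (SoC) algorithm, which has ratio $5\ln n+19$ on every DRD instance (Theorem 1).
2. We show that bounded lookahead lowers the ratio to $(1+\varepsilon)\ln n$ (Theorems 2 and 3). This matches the known lower bound, and so settles the leading constant for ODT, ECD and DRD.
3. We implement both algorithms in polynomial time, with exponents that do not depend on the overlap.

## 2 Problem Statement

An instance lists a set $\mathcal H$ of $n$ hypotheses with a positive rational prior $P$, a set $\mathcal T$ of $m$ tests with rational costs $c_t>0$, and a family $\mathcal R$ of regions $r\subseteq\mathcal H$. Each hypothesis is a function $h:\mathcal T\to\mathcal O$ into a finite outcome set, given as a table. The true hypothesis $h$ is drawn from $P$, and running $t$ reveals $h(t)$. We write $c(A)=\sum_{t\in A}c_t$, and $c_{\min}$ and $c_{\max}$ for the extreme costs.

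The *version space* $V$ is the set of hypotheses that agree with all outcomes seen so far. Under a deterministic policy, the posterior given the history is $P_V=P(\cdot\mid V)$. We write $\mathbb E_V$ for its expectation, and $V_{t,o}=\{h\in V:h(t)=o\}$.

**The decision problem.** Call $V$ *solved* if $V\subseteq r$ for some $r\in\mathcal R$. A policy $\pi$ is a decision tree, and it is *feasible* if it always halts in a solved version space. DRD asks for a feasible policy of minimum expected cost $\mathcal C(\pi)$. We assume that a feasible policy exists and that $\mathcal H$ is unsolved.

Fix an optimal policy $\pi^*$. Let $C^*=C^*(h)$ be its cost on $h$, and let $\mathrm{OPT}=\mathbb E[C^*]$. No test occurs twice on a path of $\pi^*$, and $C^*\ge c_{\min}$. We complete the tree with a leaf for every impossible outcome, so that any function $\mathcal T\to\mathcal O$ determines a root-to-leaf path. Every leaf has a region containing all hypotheses that reach it.

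Combining the reduction of Chakaravarthy et al. (2011) with the hardness of set cover gives the following known bound. We include its short proof in the Appendix.

**Proposition 1.** *For every fixed $\varepsilon\in(0,1)$, approximating DRD within $(1-\varepsilon)\ln n$ is NP-hard, even for ODT with binary tests of unit cost.*

## 3 The Split-or-Certify Algorithm

This section describes the algorithms and states their guarantees. Proofs are in the Appendix.

### 3.1 Overview

SoC makes two kinds of moves. A *split* is a single test that is expected to reduce $\ln|V|$ by a good amount per unit cost. An *attempt* is a batch of tests aimed at eliminating everything outside one chosen region. Splits pay for reducing $\ln n$ to $\ln|V|$, and a successful attempt pays for the remaining $\ln|V|$. The two kinds of moves therefore share a single factor of $\ln n$.

Several ingredients are borrowed:

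- Comparing against one majority path of the optimal tree follows Gupta et al. (2017), Navidi et al. (2020) and Zhuo and Nagarajan (2025). Our splitting rule is a logarithmic variant of the rule in the last of these papers.
- Certificates for the majority outcomes underlie the extended teaching dimension (Hegedüs, 1995). Fractional certificates appear in query complexity (Aaronson, 2008; Tal, 2013).
- Our rounding is greedy edge cutting, as in Golovin et al. (2010).
- Geometric budgets come from minimum latency (Blum et al., 1994). Enumerating a few important items is familiar from budgeted coverage (Khuller et al., 1999).

The new steps are to certify a region only when the posterior makes the certificate reliable, and to show that a bounded search reaches such a posterior (Lemma 4).

### 3.2 Gains and certificate construction

To keep all quantities rational, we replace $\ln|V|$ by $\Phi(V)=\sum_{j=1}^{|V|-1}1/j$. Comparing sums with integrals gives, for $\emptyset\ne W\subseteq V$,
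$$\Phi(V)-\Phi(W)\ge\ln\frac{|V|}{|W|},\qquad \ln|V|\le\Phi(V)\le\ln(2n).\tag{1}$$
The *gain* of test $t$ is
$$g_t(V)=\mathbb E_V\big[\Phi(V)-\Phi(V_{t,h(t)})\big].$$
It is positive exactly when $t$ is not constant on $V$.

Let $\sigma_V(t)$ be a most probable outcome of $t$ under $P_V$, and let $q_t(V)=P_V(h(t)\ne\sigma_V(t))$. A test of small gain is predictable.

**Lemma 1.** *For all $V$ and $t$, we have $q_t(V)\le\frac34g_t(V)$ and $q_t(V)\ln\frac1{q_t(V)}\le g_t(V)$, with the convention $0\ln\frac10=0$.*

For $x\in\mathbb R_{\ge0}^{\mathcal T}$, define a pseudometric on functions $\mathcal T\to\mathcal O$ by
$$d_x(a,a')=\sum_{t:\,a(t)\ne a'(t)}x_t .$$
A *certificate* for $V$ is a pair $(r,x)$ with $r\in\mathcal R$ and
$$d_x(h,\sigma_V)\ge1\quad\text{for all }h\in V\setminus r.\tag{2}$$
Its *cost* is $\sum_tc_tx_t$. Its *risk* is $\sum_tq_t(V)x_t=\mathbb E_V[d_x(h,\sigma_V)]$.

Thus $x$ fractionally eliminates $V\setminus r$ if the outcomes are as predicted, and the risk measures how far the truth is expected to lie from that prediction. A certificate of small risk can be rounded to an actual set of tests.

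**Lemma 2.** *Let $\rho,\xi\in(0,1)$. Given a certificate for $V$ of cost at most $D$ and risk at most $\eta$, one can find in polynomial time a set $A\subseteq\mathcal T$ with*
$$c(A)\le\frac{D}{1-\rho}\Big(\Phi(V)+1+\ln\frac1\xi\Big)$$
*such that running $A$ leaves a solved version space with $P_V$-probability at least $1-\eta/\rho-\xi$.*

### 3.3 Relating certificates and the optimal policy

For unsolved $V$, let $D(V)$ be the least cost of a certificate, and define
$$\lambda(V)=\min_{t:\,g_t(V)>0}\frac{c_t}{g_t(V)},\qquad \mu(V)=\min\{\lambda(V)/4,\;D(V)\}.$$
By feasibility, some test is nonconstant on $V$, so $\lambda(V)$ is finite. If splitting and certifying are both expensive, then the optimal policy is expensive on most of $V$.

**Lemma 3.** *For every unsolved $V$, we have $P_V\big(C^*\ge\mu(V)\big)\ge13/16$.*

### 3.4 The Split-or-Certify (SoC) algorithm

> **Algorithm 1 (SoC).** Start with $V=\mathcal H$. While $V$ is unsolved, make one of the following moves and update $V$.
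>
> - **Split.** If $\lambda(V)/4\le D(V)$, run a test attaining $\lambda(V)$.
> - **Attempt.** Otherwise, round a certificate of cost $D(V)$ using Lemma 2 with $\rho=1/2$ and $\xi=1/8$, and run the resulting tests.

### 3.5 Adding lookahead

To reach leading constant 1, attempts must succeed almost always while splitting stays cheap. Fix a rational $\delta\in(0,1/10]$ and set $L=3^{\lceil\delta^{-3}\rceil}$, so that $\ln L\ge\delta^{-3}$. Relative to a budget $B>0$, we use three definitions.

- A test is *cheap* if $c_t\le B/L$, and *expensive* otherwise.
- $V$ is *stable* if $B\,g_t(V)<c_t$ for all $t$.
- $V$ is *ready* if it has a certificate of cost at most $B$ and risk at most $\delta^2$.

If $V$ is stable and $t$ is cheap, then $q_t(V)\le g_t(V)<1/L$. The second inequality of Lemma 1 then gives
$$q_t(V)\le\frac{g_t(V)}{\ln L}\le\delta^3\,\frac{c_t}{B}.\tag{3}$$
So cheap tests of total cost $B$ can all be predicted with error probability at most $\delta^3$. Expensive tests may be unpredictable, but fewer than $L$ of them fit in the budget, so we can search over them.

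A *preparation* is a deterministic adaptive strategy of the following form. While the version space is unstable, it must split on the first test, in a fixed order, with $Bg_t\ge c_t$. At a stable version space it either stops or runs an expensive test, which we call a *probe*. The probes must have total cost at most $B$.

Let $F_B(V,u)$ be the least probability of stopping in a version space that is not ready, starting from $V$ with probe budget $u$ remaining. If $V$ is unstable and $t$ is the forced split, then
$$F_B(V,u)=\mathbb E_V\big[F_B(V_{t,h(t)},u)\big].\tag{4}$$
If $V$ is stable, then
$$F_B(V,u)=\min\Big\{\mathbf 1[V\text{ is not ready}],\ \min_{t:\,B/L<c_t\le u}\mathbb E_V\big[F_B(V_{t,h(t)},u-c_t)\big]\Big\}.\tag{5}$$
The recursion is finite, because splits shrink $V$ and each probe uses more than $B/L$ of the budget. By backward induction, following its minimizers is optimal among all preparations, including those that depend on the whole history.

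The next lemma is the core of the analysis.

**Lemma 4.** *For every nonempty $V\subseteq\mathcal H$ and every $B>0$,*
$$F_B(V,B)\le P_V(C^*>B)+2\delta .$$

> **Algorithm 2 (SoC with lookahead).** Given a rational $B_0\ge c_{\min}$, put $B_j=(1+\delta)^jB_0$. Let $K$ be the least $j\ge0$ with $B_j\ge c(\mathcal T)$. In stage $j=0,\dots,K-1$, use the budget $B=B_j$ and do the following.
>
> 1. Run an optimal preparation from the current version space.
> 2. If the result is ready, round a certificate witnessing this using Lemma 2 with $\rho=\xi=\delta$. Run the resulting tests, and halt if the version space is then solved.
>
> If stage $K$ is reached, run all tests and halt.

### 3.6 Theoretical Analysis

**Theorem 1.** *Algorithm 1 is feasible and has expected cost at most $(5\ln n+19)\,\mathrm{OPT}$.*

For $n\ge40$, this ratio is already below the $8(1+\ln n)$ known for ODT.

**Theorem 2.** *Algorithm 2 is feasible and has expected cost at most*
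$$\frac{\ln n+2/\delta}{1-8\delta}\;\mathbb E\big[\max\{B_0,C^*\}\big].$$

For $B_0=c_{\min}$ the expectation equals $\mathrm{OPT}$. This leads to our main result.

**Theorem 3.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm that, on any DRD instance with $n\ge3$, constructs a feasible policy $\pi$ with*
$$\mathcal C(\pi)\le(1+\varepsilon)\ln n\cdot\mathrm{OPT}.$$

By Proposition 1, the leading constant cannot be improved unless $\mathrm P=\mathrm{NP}$.

## 4 Efficient Implementation

For a fixed region, finding a cheapest certificate is a linear program with $m$ variables and at most $n$ constraints of the form (2). Deciding readiness adds one constraint for the risk. Each region is treated separately, which is why overlap does not affect the running time.

**Proposition 2.** *The complete decision tree of Algorithm 1 can be built by solving at most $n|\mathcal R|$ such linear programs. That of Algorithm 2 can be built by solving at most $Kn^3(m+1)^L|\mathcal R|$ of them. For fixed $\delta$, the remaining work is polynomial in the input size.*

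The search is needed only when single tests are expensive relative to the optimum. If we take $B_0=Lc_{\max}$, every test is cheap in every stage, so there are no probes and the factor $(m+1)^L$ disappears. Theorem 2 then gives the ratio
$$\frac{\ln n+2/\delta}{1-8\delta}\Big(1+\frac{Lc_{\max}}{\mathrm{OPT}}\Big).$$
With unit costs, for example, the leading constant approaches $1/(1-8\delta)$ without any search as $\mathrm{OPT}$ grows.

## 5 Conclusions

Overlapping decision regions do not make Bayesian active learning harder to approximate: ODT, ECD and DRD all have approximation threshold $\ln n$.

The running time in Theorem 3 has exponent $2^{O(\varepsilon^{-3})}$, so that result is of theoretical interest. Algorithm 1 is the natural candidate for applications, though we have not evaluated it experimentally. Our guarantees concern expected cost, with noise-free tests and explicitly listed hypotheses and regions. We leave open whether a single polynomial-time algorithm achieves $(1+o(1))\ln n$ on all instances.

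## 6 Appendix

### 6.1 Lemmas 1 and 2: prediction and rounding

**Proof of Lemma 1.** Let $p_o=P_V(V_{t,o})$, $u_o=|V_{t,o}|/|V|$ and $q=q_t(V)$. By (1) and Gibbs' inequality,
$$g_t(V)\ge\sum_op_o\ln\frac1{u_o}\ge\sum_op_o\ln\frac1{p_o}=:H,$$
where the sums run over the outcomes that occur on $V$. The outcomes other than $\sigma_V(t)$ have total probability $q$, so each has $p_o\le q$. Hence $H\ge q\ln(1/q)$, which is the second claim.

For the first claim we use $H\ge2q\ln2$ (Hellman and Raviv, 1970), which can be seen as follows.

- If $q\le1/2$, then $H$ is at least the binary entropy of $q$. By concavity, this is at least $2q\ln2$.
- If $q\ge1/2$, then $H\ge-\ln(1-q)$, because every $p_o\le1-q$. This is at least $2q\ln2$, because $-\ln(1-q)/q$ is increasing.

Finally, $2\ln2>4/3$. ∎

**Proof of Lemma 2.** Let $(r,x)$ be the certificate and let $G=\{h\in V:d_x(h,\sigma_V)\le\rho\}$. By Markov's inequality, $P_V(G)\ge1-\eta/\rho$.

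For each $h\in G$ and $h'\in V\setminus r$, create an edge $(h,h')$ of weight $P_V(h)$. The total weight is at most $|V|$. A test $t$ *cuts* this edge if $h(t)\ne h'(t)$. By (2) and the triangle inequality, every edge satisfies $d_x(h,h')\ge1-\rho$.

We build $A$ greedily, before running any test. Let $w$ be the weight of the edges not yet cut, and let $w_t$ be the part of that weight which $t$ would cut. While $w>\xi$, add a test maximizing $w_t/c_t$.

Put $D'=D/(1-\rho)$. Summing $d_x(h,h')\ge1-\rho$ over the uncut edges, with their weights, gives $\sum_tx_tw_t\ge(1-\rho)w$. Since $\sum_tx_tc_t\le D$, the chosen test satisfies $w_t/c_t\ge w/D'$. This has two consequences:

- $c_t\le D'$, because $w_t\le w$;
- the new uncut weight is at most $w(1-c_t/D')\le we^{-c_t/D'}$.

The uncut weight exceeds $\xi$ just before the last test is added. The earlier tests therefore cost at most $D'\ln(|V|/\xi)$ in total, and the last costs at most $D'$. Together with (1), this gives the cost bound. No test is chosen twice, so there are at most $m$ iterations.

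At the end, the hypotheses of $G$ that still have an uncut edge have total posterior probability at most $\xi$. If the true hypothesis is any other member of $G$, running $A$ eliminates all of $V\setminus r$. ∎

### 6.2 Accounting for splits and attempts

Both performance bounds use the following lemma.

**Lemma 5.** *Let $b\ge0$. Consider a deterministic policy consisting of finitely many moves. Some moves are assigned a price $\beta\ge0$, determined by the preceding history. Suppose that each priced move, made at version space $V$, has one of two forms:*

1. *a single test $t$ with $c_t\le\beta g_t(V)$;*
2. *a set $A$ of tests with $c(A)\le\beta s\,(\Phi(V)+b)$, where $s$ is the $P_V$-probability that running $A$ leaves a solved version space, in which case the policy halts.*

*Then the priced moves have expected total cost at most $(\ln(2n)+b)\,\mathbb E[\beta_{\max}]$. Here $\beta_{\max}$ is the largest price in the run, or $0$ if there is none.*

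**Proof.** Let move $i$ lead from $V_i$ to $V_{i+1}$. Define
$$Z_i=\begin{cases}\Phi(V_i)-\Phi(V_{i+1})&\text{for a move of form 1},\\ (\Phi(V_i)+b)\,\mathbf 1[V_{i+1}\text{ is solved}]&\text{for a move of form 2}.\end{cases}$$
For unpriced moves, and after the policy halts, put $Z_i=\beta_i=0$.

By assumption, the cost of a priced move is at most the conditional expectation of $\beta_iZ_i$ given the preceding history. Since $Z_i\ge0$, the expected total cost of the priced moves is at most
$$\mathbb E\Big[\sum_i\beta_iZ_i\Big]\le\mathbb E\Big[\beta_{\max}\sum_iZ_i\Big].$$

It remains to bound $\sum_iZ_i$ in a single run. Recall that $\Phi$ never increases. If no move of form 2 succeeds, the sum is at most $\Phi(\mathcal H)$. Otherwise exactly one succeeds, and it is the last move. If it is made at $V$, it contributes $\Phi(V)+b$, and the earlier moves contribute at most $\Phi(\mathcal H)-\Phi(V)$. In both cases $\sum_iZ_i\le\Phi(\mathcal H)+b\le\ln(2n)+b$. ∎

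### 6.3 Theorem 1: performance of SoC

Lemma 1 and the definition of $\lambda$ give, for every unsolved $V$ and every test $t$,
$$q_t(V)\le\frac{3c_t}{4\lambda(V)}.\tag{6}$$

**Proof of Lemma 3.** Follow the outcomes $\sigma_V$ from the root of $\pi^*$ to a leaf. Let $t_1,\dots,t_\ell$ be the tests on this path, and let $r$ be the region of the leaf.

A hypothesis outside $r$ does not reach the leaf, so it differs from $\sigma_V$ on some $t_j$. Hence $r$ and the indicator vector of these tests form a certificate. Their total cost is therefore at least $D(V)\ge\mu(V)$. Also $\mu(V)>0$, because $V$ is unsolved.

Let $i$ be the first index with $c_{t_1}+\dots+c_{t_i}\ge\mu(V)$. By (6),
$$\sum_{j<i}q_{t_j}(V)\le\frac{3\mu(V)}{4\lambda(V)}\le\frac3{16}.$$
So with $P_V$-probability at least $13/16$, the true hypothesis agrees with $\sigma_V$ on $t_1,\dots,t_{i-1}$. In that case $\pi^*$ runs $t_1,\dots,t_i$ and pays at least $\mu(V)$. ∎

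**Proof of Theorem 1.** Assign the move made at $V$ the price $4\mu(V)$, and let $b=1+\ln8$. We check the conditions of Lemma 5.

For a split, $4\mu(V)=\lambda(V)$ and $c_t=\lambda(V)g_t(V)$.

For an attempt, $\mu(V)=D(V)<\lambda(V)/4$. By (6), the certificate has risk at most $3D(V)/(4\lambda(V))\le3/16$. Lemma 2 gives success probability $s\ge1-\frac38-\frac18=\frac12$ and
$$c(A)\le2\mu(V)(\Phi(V)+b)\le4\mu(V)\,s\,(\Phi(V)+b).$$

Every move contains a test that is nonconstant on $V$. For an attempt, this holds because $V$ is unsolved and $s>0$. So every move strictly shrinks $V$, and the policy halts in a solved version space.

Let $\mu_{\max}$ be the largest value of $\mu(V)$ over the moves of the run. Lemma 5 bounds the expected cost by $4(\ln n+1+\ln16)\,\mathbb E[\mu_{\max}]$.

Fix $z>0$, and consider the histories at which a move with $\mu(V)\ge z$ is about to be made for the first time. Their version spaces partition the event $\{\mu_{\max}\ge z\}$. Applying Lemma 3 to each of them gives
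$$P(C^*\ge z)\ge\tfrac{13}{16}\,P(\mu_{\max}\ge z).$$
Integrating over $z$ yields $\mathbb E[\mu_{\max}]\le\frac{16}{13}\mathrm{OPT}$. The ratio is thus at most $\frac{64}{13}(\ln n+1+\ln16)\le5\ln n+19$. ∎

### 6.4 Lemma 4: simulating the optimal policy

**Proof.** It suffices to exhibit one preparation with the stated failure probability. This preparation may depend on $\pi^*$, because the recursion (4)–(5) finds one that is at least as good. Probabilities are under $P_V$ unless indicated otherwise.

*The preparation.* Keep a pointer into the tree of $\pi^*$, initially at the root. Make the forced splits, and then repeat the following steps. Here $W$ denotes the current version space, which is stable.

1. If the pointer is at a leaf, stop. Call this run *complete*.
2. Otherwise let $t$ be the test at the pointer. If $t$ and the tests above it in $\pi^*$ cost more than $B$ in total, stop. Call this run an *overflow*.
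3. Otherwise, if $t$ is cheap, do not run it. *Predict* the outcome $\sigma_W(t)$, and move the pointer along that branch.
4. Otherwise probe $t$, move the pointer along the observed branch, and make the forced splits.

The tests passed by the pointer cost at most $B$ in total. In particular, so do the probes, and this is a valid preparation. Its predictions are determined by the outcomes observed so far.

*Few predictions are wrong.* Let $X$ be the number of predictions that differ from the outcome under the true hypothesis. Conditioned on the history at the moment $t$ is predicted, that prediction is wrong with probability $q_t(W)$. By (3), this is at most $\delta^3c_t/B$. The predicted tests cost at most $B$ in every run, so
$$\mathbb E_V[X]\le\delta^3.\tag{7}$$

*Overflows.* If $X=0$, the pointer follows the true path in $\pi^*$, and an overflow implies $C^*>B$. By (7),
$$P_V(\text{overflow})\le P_V(C^*>B)+\delta^3.$$

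*Complete runs.* Let $\bar X$ be the conditional expectation of $X$ given the entire observed history when the preparation stops. By (7) and Markov's inequality, $P_V(\bar X>\delta^2)\le\delta$. We claim that a complete run with $\bar X\le\delta^2$ ends in a ready version space.

Let $W$ be its final version space. Let $A$ be the set of tests on the pointer's path, let $a(t)$ be the branch taken at $t\in A$, and let $r$ be the region of the leaf. Every hypothesis in $W$ agrees with $a$ on the probed tests, so
$$\sum_{t\in A}P_W\big(h(t)\ne a(t)\big)=\bar X\le\delta^2<\tfrac12 .$$
Thus for each $t\in A$, the outcome $a(t)$ has $P_W$-probability above $1/2$, and so $a(t)=\sigma_W(t)$.

A hypothesis in $W\setminus r$ does not reach the leaf, so it differs from $a$, and hence from $\sigma_W$, somewhere on $A$. Therefore $(r,\mathbf 1_A)$ is a certificate for $W$. Its cost is $c(A)\le B$ and its risk is $\bar X\le\delta^2$. This proves the claim.

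The failure probability is therefore at most $P_V(C^*>B)+\delta^3+\delta\le P_V(C^*>B)+2\delta$. ∎

### 6.5 Theorem 2: performance with lookahead

**Proof.** The policy halts only in a solved version space or after running all tests, so it is feasible. Let $J$ be the last stage entered, and put
$$Y=\mathbb E[B_J],\qquad M=\mathbb E[\max\{B_0,C^*\}].$$
We will use the geometric sum
$$\delta\sum_{j\le J}B_j\le(1+\delta)B_J.\tag{8}$$

*Bounding the cost in terms of $Y$.* Give the splits and the attempt of stage $j$ the price $\beta=B_j/(1-3\delta)$, and let $b=1+\ln(1/\delta)$.

A forced split satisfies $c_t\le B_jg_t\le\beta g_t$. By Lemma 2 with $\eta=\delta^2$, an attempt at $V$ succeeds with probability $s\ge1-2\delta$. Since $(1-\delta)(1-2\delta)\ge1-3\delta$, its cost is at most
$$\frac{B_j}{1-\delta}(\Phi(V)+b)\le\beta s\,(\Phi(V)+b).$$
So Lemma 5 applies, with $\beta_{\max}\le B_J/(1-3\delta)$.

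The unpriced moves are the probes and the tests of stage $K$. They cost at most $B_j$ in stage $j$, and so by (8) at most $(1+1/\delta)B_J$ in total. The expected cost is therefore at most
$$\Big(\frac{\ln n+\ln(2/\delta)+1}{1-3\delta}+1+\frac1\delta\Big)Y\le\frac{\ln n+2/\delta}{1-3\delta}\,Y,\tag{9}$$
where we used $\ln(2/\delta)+2\le1/\delta$ for $\delta\le1/10$.

*Bounding $Y$.* Let $a_j=P(J\ge j)$. Suppose that stage $j<K$ starts at $V$. By Lemma 4, the preparation fails with probability at most $P_V(C^*>B_j)+2\delta$. If it succeeds, the attempt fails with probability at most $2\delta$. The possible starting version spaces of stage $j$ partition the event $\{J\ge j\}$. Summing over them gives
$$a_{j+1}\le P(C^*>B_j)+4\delta a_j .$$
Since $B_{j+1}-B_j=\delta B_j$,
$$Y=B_0+\sum_{j<K}\delta B_j\,a_{j+1}\le\mathbb E\Big[B_0+\sum_{j\ge0}\delta B_j\,\mathbf 1[C^*>B_j]\Big]+4\delta\,\mathbb E\Big[\delta\sum_{j\le J}B_j\Big].$$
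The quantity inside the first expectation is the smallest $B_j$ that is at least $C^*$. This is at most $(1+\delta)\max\{B_0,C^*\}$. Applying (8) to the second expectation, we obtain
$$Y\le(1+\delta)M+4\delta(1+\delta)Y.$$
Dividing by $1+\delta$ and using $1/(1+\delta)\ge1-\delta$ gives $Y\le M/(1-5\delta)$.

Substituting into (9) and using $(1-3\delta)(1-5\delta)\ge1-8\delta$ completes the proof. ∎

### 6.6 Proposition 2 and Theorem 3: running time and the main bound

**Proof of Proposition 2.** Each move of Algorithm 1 partitions its version space into at least two nonempty parts. The whole tree therefore has at most $n-1$ moves, and each needs $|\mathcal R|$ linear programs.

In Algorithm 2, each stage has at most $n$ possible starting version spaces, since they are disjoint. Consider the recursion tree of (4)–(5) from one of them. Splits are forced, and probes occur only at stable version spaces. A node of this tree is therefore determined by three pieces of data:

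- any one hypothesis in its version space;
- the sequence of probes above it, which has length less than $L$;
- the number of splits above it, which is less than $n$.

So there are at most $n^2(m+1)^L$ nodes, and each needs at most $|\mathcal R|$ linear programs.

We have $K=O\big(1+\delta^{-1}\log(c(\mathcal T)/c_{\min})\big)$, which is polynomial in the input size. Budgets, gains and posteriors are rationals of polynomial length. So are the values $F_B(W,u)$, because $P(W)F_B(W,u)$ is the prior probability of a subset of $W$. The rounding takes polynomial time by Lemma 2. ∎

**Proof of Theorem 3.** We may assume that $\varepsilon\le1$ and that $\varepsilon$ is rational. Put $\delta=\varepsilon/20$.

If $\ln n\ge\delta^{-2}$, run Algorithm 2 with $B_0=c_{\min}$. By Proposition 2, this takes polynomial time. By Theorem 2, the ratio is at most
$$\frac{1+2\delta}{1-8\delta}\ln n=\Big(1+\frac{10\delta}{1-8\delta}\Big)\ln n\le(1+\varepsilon)\ln n .$$

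Otherwise $n$ is bounded by a constant that depends only on $\varepsilon$, and we compute an optimal policy by dynamic programming over the $2^n$ subsets of $\mathcal H$. Set $f(V)=0$ for solved $V$. For unsolved $V$, set
$$f(V)=\min_{t\text{ nonconstant on }V}\big(c_t+\mathbb E_V[f(V_{t,h(t)})]\big).$$
The resulting ratio is $1$, which is at most $\ln n$ because $n\ge3$. ∎

### 6.7 Proposition 1: the matching lower bound

**Proof.** Dinur and Steurer (2014) show that, for every fixed $\alpha>0$, it is NP-hard to approximate unweighted set cover on $N$ elements within $(1-\alpha)\ln N$. Take such an instance, with optimum $\kappa$. Add all singleton sets, which does not change $\kappa$.

Create a unit-cost test for each set $S$. Create a hypothesis $h_0$ of probability $1-N^{-2}$ that answers $0$ to every test. For each element $u$, create a hypothesis $h_u$ of probability $N^{-3}$ with $h_u(S)=\mathbf 1[u\in S]$. All regions are singletons, and $n=N+1$.

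One feasible policy runs an optimal cover and then, only if some answer was $1$, runs all $N$ singleton tests. Hence $\mathrm{OPT}\le\kappa+1/N\le(1+1/N)\kappa$.

Conversely, the tests that a feasible policy $\pi$ runs on $h_0$ must eliminate every $h_u$. They therefore form a cover, of size at most $\mathcal C(\pi)/(1-N^{-2})$.

A $(1-\varepsilon)\ln n$ approximation would thus approximate set cover within $(1-\varepsilon)\ln(N+1)/(1-1/N)$. For large $N$, this is at most $(1-\varepsilon/2)\ln N$. ∎
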